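# Limits of two-sample tests based on a pooled similarity graph for repeated measurements of histogram objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each individual contributes several observations, such as daily activity histograms, two groups can be compared through $m$ successive minimum spanning trees of the pooled observations. We ask which fixed alternatives a test based on this graph can detect as the number $N$ of individuals grows, with comparable group sizes. On every separable metric space, the first tree alone supports an exponential-time test that is consistent against all alternatives. It also supports a polynomial-time test that is consistent against all differences in the joint law of two days. For the joint law of $r$ days in a space of covering dimension at most $d$, where $d\ge2$, polynomial time suffices when $N^{\gamma}(\log N)^9\le m=o(N)$, with
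$$\gamma=1-\frac{2d}{r(d-1)}.$$
When $\gamma>0$ and the space contains a $d$-dimensional Euclidean ball, we construct one alternative that is hidden whenever $m\le N^{\gamma-\varepsilon}$. With equal group sizes, no thresholded edge count, however its edges are weighted, has limiting power above its level. Under a standard hardness assumption for noisy XOR, neither does any polynomial-time test based on the graph. Under that assumption, the critical exponent for densities with the Wasserstein distance is $1-2/r$ for $r\ge3$.

## 1. Introduction

An accelerometer worn for a week yields one histogram of activity intensities per day. Two clinical groups may differ in a typical day, in the dependence between two days, or in patterns that involve several days together. Zhang, Merikangas, Li and Shou (2022) proposed to compare such groups through a single graph. They pool the days of all individuals, join them by $m$ successive minimum spanning trees (the $m$-MST), and count edges within and between individuals. They obtained permutation limits for six statistics aimed at the Fréchet mean, the Fréchet variance and the Wasserstein covariance, and they worked with $m=9$.

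Their null hypothesis concerns the joint law of all days, whereas their graph compares one day with another. We study what this mismatch costs. The question is how far the method can be improved if the pooled graph is kept and the six statistics are replaced by any others.

With one observation per individual the question does not arise. The test of Friedman and Rafsky (1979) is consistent for Euclidean densities with $m=1$ (Henze and Penrose, 1999), as are the variants of Chen and Friedman (2017) and Chen, Chen and Su (2018). Later work concerns local power (Bhattacharya, 2020; Kanekar, 2025) and null limits on dense graphs (Zhu and Chen, 2024). For repeated measures, Han, Zhang and Song (2025) carry the pooled edge counts over to change-point detection and give consistency results for that procedure. Zhang et al. (2025) dispense with the graph and test location, scale and within-individual variability. We know of no earlier result on the limits of all tests that use the pooled graph.

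We find that the graph retains enough information for consistency but can make it expensive to extract. One tree is enough to detect every alternative if computation is unrestricted. For differences involving two days, it is enough in polynomial time. For $r$ days in dimension $d$, we give a polynomial-time test that uses about $N^{\gamma}$ trees, and an example showing that a positive exponent $\gamma$ cannot be lowered. The lower bound is unconditional for edge-count tests. For general polynomial-time tests it assumes that noisy XOR is hard. It already applies to univariate normal densities observed on five days, the setting of the first simulation of Zhang et al. (2022).

Several tools are borrowed. Ordering observations by traversing a tree goes back to Friedman and Rafsky (1979), and its use to control total variation appears in Madrid Padilla et al. (2018). Lemma A.5 is a version of the semirandom refutation method of Abascal, Guruswami and Kothari (2021), with the reweighting of Hsieh, Kothari and Mohanty (2023). Reductions from average-case problems to testing follow Berthet and Rigollet (2013), and Barak and Moitra (2016) connected XOR with tensor completion. The new steps are the distribution whose $m$-MST hides an XOR instance and the matching compression of an unweighted $m$-MST into about $(N/m)^{1-1/d}$ blocks.

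Sections 2 and 3 state the results, and Section 4 specializes them to histogram data. The proofs are in Supplement A.

## 2. Tests for repeated measures based on the pooled graph

### 2.1. The data, the graph and the order of an alternative

Let $\Omega$ be a separable metric space. There are $N=n_1+n_2$ individuals, listed in random order. Individual $u$ has label $y_u=1$ in group 1 and $y_u=-1$ in group 2, so $y$ is uniform among the sign vectors with $n_1$ positive entries. Given $y$, the vectors $(X_{u1},\dots,X_{ul})\in\Omega^l$ are independent, with law $P_1$ or $P_2$ according to the group. We test $H_0:P_1=P_2$. Throughout, $l\ge2$ and the two laws are fixed, $N\to\infty$, and $n_0=\min(n_1,n_2)$ is at least a fixed positive multiple of $N$.

The $n=Nl$ pairs $(u,t)$ are the *nodes*, and node $(u,t)$ is located at $X_{ut}$. Ties between distances are broken by node indices. Let $G_0$ be empty, let $F_k$ be the minimum spanning forest of the pairs of nodes not in $G_{k-1}$, and put $G_k=G_{k-1}\cup F_k$. Then $G_m$ is the $m$-MST.

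A *graph test* is a possibly randomized function of $y$ and the unweighted forests $F_1,\dots,F_m$. It knows the individual and the day of every node.

For $2\le r\le l$, an alternative has *order at most $r$* if the joint law of some $r$ days differs between the groups. A test is *$r$-consistent* if it has a prescribed level $\alpha\in(0,1)$ at every sample size and its power tends to one against every such alternative. Differences in Fréchet mean, Fréchet variance or Wasserstein covariance have order at most two. Every alternative has order at most $l$.

### 2.2. A scan statistic based on one spanning tree

Toss independent fair signs $\zeta_1,\dots,\zeta_{n_0}$. For each $k$ in turn, draw $u_k$ uniformly from the unused individuals with label $\zeta_k$. Let $\phi$ assign the nodes to blocks $[L]=\{1,\dots,L\}$, using only the graph and independent randomness. For a set $S=\{t_1,\dots,t_r\}$ of days, define
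$$
V(\phi,S)=\max_{f_1,\dots,f_r:[L]\to[-1,1]}\ \frac1{n_0}\sum_{k=1}^{n_0}\zeta_k\prod_{s=1}^r f_s\{\phi(u_k,t_s)\}. \tag{2.1}
$$
Under $H_0$ this is small when $L/N$ is small. Under an alternative it stays away from zero, for a suitable $S$, if most nodes are close to the others in their block. Cutting a depth-first traversal of $F_1$ into runs gives both properties.

**Theorem 2.1.** *On every separable metric space there is an $l$-consistent graph test that uses only $F_1$ and runs in time $2^{O(N)}$. There is also a $2$-consistent graph test that uses only $F_1$ and runs in polynomial time.*

No density, moment or degree condition is needed. In particular, all three kinds of difference considered by Zhang et al. (2022) can be detected efficiently with $m=1$.

## 3. The number of trees needed in polynomial time

### 3.1. A sufficient number of trees

Say that $\Omega$ has *dimension at most $d$* if, for some constant $A$ and every $\delta\in(0,1]$, it can be covered by at most $A\delta^{-d}$ sets of diameter at most $\delta$. Bounded subsets of $\mathbb R^d$ are examples. The value $d=\infty$ imposes no restriction. For $2\le d\le\infty$ put
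$$
\gamma(r,d)=1-\frac{2}{r(1-1/d)}.
$$

**Theorem 3.1.** *Fix $2\le r\le l$. There is a polynomial-time graph test, not depending on $\Omega$ or $d$, that is $r$-consistent whenever $\Omega$ has dimension at most $d\in[2,\infty]$ and*
$$
N^{\gamma(r,d)}(\log N)^9\le m=o(N).
$$

The exponent comes from two bounds. Up to logarithmic factors, the $m$-MST can be compressed into $L=(N/m)^{1-1/d}$ blocks of small average radius. The maximum in (2.1) has a useful efficient upper bound when $L^{r/2}$ is somewhat smaller than $N$.

### 3.2. An alternative that sparse graphs hide

Fix an integer $d\ge2$ and write points of $\mathbb R^d$ as $(x,z)\in\mathbb R\times\mathbb R^{d-1}$. Put $\kappa=6d$, $s_0=1/d$ and $s_j=s_{j-1}/(\kappa2^j)$.

The cube of level 0 is $[0,s_0]^{d-1}$. Divide each cube of level $j-1$ into $2^{j(d-1)}$ cubical *cells* of side $\kappa s_j$. The closed concentric cube of side $s_j$ in each cell is a cube of level $j$. There are
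$$
L_j=A_j^{d-1}\quad\text{cubes of level }j,\qquad A_j=2^{j(j+1)/2}.
$$
Let $\pi$ be the Cantor measure that gives each of them mass $1/L_j$. Let $\mu$ be the law of $(x,z)$ when $x$ is a fair sign and $z\sim\pi$ is independent of $x$.

A cube of level $j\ge1$ with centre $c$ has two associated segments: the *rung* $[-1,1]\times\{c\}$ and the *spoke* from the origin to $(0,c)$. Define $\nu$ by choosing level $j$ with probability $2^{-j}$, then one of its $2L_j$ segments uniformly, and then a uniform point of that segment. For $\beta\in(0,1)$ set
$$
\begin{aligned}
P_1&=\tfrac34\,\nu^{\otimes l}+\tfrac14\,(1+\beta x_1\cdots x_r)\,\mu^{\otimes l},\\
P_2&=\tfrac34\,\nu^{\otimes l}+\tfrac14\,(1-\beta x_1\cdots x_r)\,\mu^{\otimes l},
\end{aligned}\tag{3.1}
$$
where $x_t$ is the first coordinate on day $t$. Let $P_0=(P_1+P_2)/2$.

Every day has the same marginal law, and any $r-1$ days have the same joint law in both groups. The difference is easy to see in the raw data, since $x_1\cdots x_r$ has mean $\pm\beta/4$. In a sparse graph, however, the two ends of a fine rung are reached only through the rung itself. Reflecting any collection of these rungs, together with the points attached to them, leaves the graph unchanged. The unknown reflections play the role of the secret in the following problem.

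An *XOR sample* on $L$ variables is $(i_1,\dots,i_r,b)$, with independent uniform indices in $[L]$. In the *null model*, $b$ is an independent fair sign. In the *planted model*, $b=\xi\sigma_{i_1}\cdots\sigma_{i_r}$. Here $\sigma$ is uniform on $\{-1,1\}^L$ and shared by all samples, while $\xi$ is a fresh sign of mean $\beta$.

**Assumption XOR$(r,\beta)$.** For every $\varepsilon>0$ and every family of circuits of size polynomial in $L$, the acceptance probabilities on $\lfloor L^{r/2-\varepsilon}\rfloor$ samples from the two models differ by $o(1)$.

For $r\ge3$ this is a standard, unproved conjecture, also called the hardness of sparse parity with noise. See Feige (2002), Alekhnovich (2003) and Feldman, Perkins and Vempala (2018) for its origins and supporting evidence.

Call a graph test *quadratic* if, given the graph and its own randomness, its decision depends only on the signs of a bounded number of polynomials of degree at most two in $y$. The coefficients may be arbitrary functions of the graph, with no limit on computation.

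**Theorem 3.2.** *Let $d\ge2$ be an integer, let $3\le r\le l$, and suppose that $\gamma(r,d)>0$. Let $P_1,P_2$ be given by (3.1), let $n_1=n_2$, and let $1\le m\le N^{\gamma(r,d)-\varepsilon}$ for some fixed $\varepsilon>0$.*

1. *For every quadratic graph test, the rejection probabilities under $(P_1,P_2)$ and under $(P_0,P_0)$ differ by $o(1)$.*
2. *Let $Z$ be a polynomial of bounded degree in $y$ whose coefficients are arbitrary functions of the graph. If $Z$ has permutation mean zero and permutation variance at most one, then $Z=O_P(1)$ under $(P_1,P_2)$.*
3. *Under Assumption XOR$(r,\beta)$, the conclusion of part 1 holds for every polynomial-time graph test.*

*Parts 1 and 2 remain true if the lengths of the edges of $G_m$ are supplied. Part 3 remains true if their ranks are supplied.*

The pair (3.1) does not depend on $N$, $m$, $\varepsilon$ or the test. Part 1 covers the tests $T_{\rm in}$, $Z_{{\rm out},w}$, $T_{{\rm out},d}$, $M_{\rm out}$ and $M$ of Zhang et al. (2022), with permutation or asymptotic critical values, and all their reweighted versions. Part 2 shows that their statistic $S_R$ stays bounded in probability. It also covers standardized counts of labelled subgraphs of any fixed size.

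Removing the assumption from part 3 would prove $\mathrm P\ne\mathrm{NP}$, because deciding whether (2.1) exceeds a threshold is a problem in NP.

## 4. Consequences for histogram data

Let $\mathcal D$ be the space of univariate densities with finite second moment. Its Wasserstein distance is the $L^2(0,1)$ distance between quantile functions, so $\mathcal D$ is separable.

Choose orthonormal, continuous, piecewise linear functions $e_1,\dots,e_d$ on $[0,1]$. For $\theta$ in a small ball of $\mathbb R^d$, the function $s\mapsto s+\sum_j\theta_je_j(s)$ is strictly increasing and is the quantile function of a histogram. Thus $\mathcal D$ contains an isometric Euclidean ball of every dimension. The example (3.1) has bounded support and can be rescaled into any such ball. Since $\gamma(r,d)$ increases to $1-2/r$ as $d\to\infty$, Theorems 3.1 and 3.2 give the following.

**Corollary 4.1.** *Let $3\le r\le l$, and assume XOR$(r,\beta)$ for some $\beta\in(0,1)$. The assumption is used only for the negative statements.*

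1. *On $\mathcal D$, a polynomial-time $r$-consistent graph test exists if $N^{1-2/r}(\log N)^9\le m=o(N)$. None exists if $m\le N^{1-2/r-\varepsilon}$ for some $\varepsilon>0$.*
2. *On a bounded subset of $\mathbb R^d$ with nonempty interior, where $d\ge2$, let $m$ be fixed. Such a test exists if $(r-2)(d-1)<2$, and none exists if $(r-2)(d-1)>2$.*

The simulations of Zhang et al. (2022) use five days of normal densities $N_p(\theta,\omega^2I_p)$. The squared Wasserstein distance between two such densities is $|\theta-\theta'|^2+p(\omega-\omega')^2$, so $d=p+1$. Table 1 lists the exponents.

**Table 1.** The exponent $\gamma(r,d)$. For the normal families the parameters range over a bounded open set. A negative entry means that one tree suffices.

| Space | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|
| Normal densities, $p=1$ | $-1$ | $-1/3$ | $0$ | $1/5$ |
| Normal densities, $p=30$ | $-1/30$ | $14/45$ | $29/60$ | $44/75$ |
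| All of $\mathcal D$ | $0$ | $1/3$ | $1/2$ | $3/5$ |

Their data analysis uses three weekend days or seven weekdays. For consistency against every alternative on $\mathcal D$, the corresponding exponents are $1/3$ and $5/7$.

## 5. Discussion

With independent observations, the choice of $m$ is usually regarded as a matter of power. With pooled repeated measures, and under the XOR assumption, it determines which orders of dependence can be detected efficiently at all. On $\mathcal D$, a fixed number of trees supports comparisons of two days but not, in general, of three. Going further requires a polynomially denser graph or information from outside the graph.

The results concern fixed alternatives, and the tests are devices for locating this boundary. We make no claim about their power at practical sample sizes. The laws in (3.1) are singular, so smoothness assumptions might lower the exponent. We have not decided whether a fixed $m$ suffices when $(r,d)$ is $(3,3)$ or $(4,2)$, although Theorem 3.1 shows that polylogarithmically many trees do.

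## Supplement A. Proofs of theorems

### A.1. Proof of Theorem 2.1

Let $\rho(v,v')$ be the distance between two nodes, truncated at one. For a set $E$ of edges, let $\lambda(E)$ be its total $\rho$-length. The *distortion* of a block map $\phi$ is
$$
\Delta(\phi)=\min_{c_1,\dots,c_L}\frac1n\sum_v\rho(v,c_{\phi(v)}),
$$
where the centres $c_i$ range over the nodes. The centres are used only in the analysis.

**Lemma A.1.** *Let $k\le n-1$.*

(a) *Every node has at least $k$ neighbours in $G_k$.*

(b) *If all but $b$ nodes lie in a union of $K_0$ sets of diameter at most $\delta$, then $G_k$ has at most $k(2kK_0+b)$ edges longer than $\delta$.*

(c) *If $m=o(N)$, then $\mathbf E\lambda(G_m)=o(mn)$.*

*Proof.* A node that belongs to an unused pair receives an edge in the next forest. This proves (a).

For (b), fix $j\le k$ and consider the graph of pairs of length at most $\delta$ that are not in $G_{j-1}$. The number of edges of $F_j$ longer than $\delta$ is less than its number of components. Suppose that one covering set meets $c\ge2$ components, and choose a node of the set in each. All pairs among the chosen nodes belong to $G_{j-1}$, which is a union of $j-1$ forests. Hence $c(c-1)/2\le(j-1)(c-1)$, and so $c\le2k$. There are therefore at most $2kK_0+b$ components. Sum over $j$.

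For (c), fix $\delta>0$. By separability, finitely many balls of diameter at most $\delta$, say $K_0$ of them, cover all but $\delta$ of the mass of each one-day marginal. By (b),
$$
\mathbf E\lambda(G_m)\le\delta mn+2m^2K_0+\delta mn.
$$
Divide by $mn$, let $N\to\infty$, and then let $\delta\to0$. ∎

**Lemma A.2.** *Let $T$ be a tree on some of the nodes, let $a$ map every node to a node of $T$, and let $B$ be a positive integer. From $T$ and $a$ one can compute in polynomial time a map $\phi$ with $\lceil n/B\rceil$ blocks such that*
$$
n\Delta(\phi)\le\sum_v\rho\{v,a(v)\}+2B\lambda(T).
$$

*Proof.* Walk around $T$ depth first, crossing each edge twice. Sort the nodes $v$ by the time of the first visit to $a(v)$, and cut the list into runs of $B$ nodes, the last possibly shorter. Each run spans a time interval of the walk, and these intervals overlap only at endpoints. Take as its centre the image under $a$ of its first node. The distance from any member $v$ to the centre is at most $\rho\{v,a(v)\}$ plus the length walked during the interval. Summing gives the bound. ∎

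**Lemma A.3.** (a) *Under $H_0$, the signs $\zeta_k$ are independent of $\phi$ and $(u_1,\dots,u_{n_0})$.*

(b) *If the joint law of the days in $S$ differs between the groups, there is $\theta>0$, depending only on $P_1,P_2$ and $S$, such that*
$$
V(\phi,S)\ge\theta-\frac n{n_0}\Delta(\phi)-o_P(1).
$$

*Proof.* Under $H_0$, the labels are independent of the observations and of $\phi$. Given $\zeta$ and $\phi$, the law of $(u_1,\dots,u_{n_0})$ is invariant under permutations of the individuals. It is therefore uniform, whatever the value of $\zeta$. This proves (a).

For (b), there are 1-Lipschitz functions $g_s:\Omega\to[0,1]$ for which $\prod_sg_s(X_{t_s})$ has different means in the two groups. Otherwise, by rescaling and approximating indicators of closed sets, the two laws would agree on all closed rectangles and hence be equal. Let $2\theta$ be the absolute difference of the means.

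The terms $\zeta_k\prod_sg_s(X_{u_kt_s})$ are independent and identically distributed, with mean $\theta$ or $-\theta$. In (2.1) take $f_s(i)=g_s(c_i)$, where the $c_i$ attain $\Delta(\phi)$, and change the sign of $f_1$ if necessary. Replacing the observations by their centres changes the sum by at most $n\Delta(\phi)$. The law of large numbers completes the proof. ∎

We use the following consequence of Grothendieck's inequality (Alon and Naor, 2006).

**Fact G.** For an integer matrix $Q$, let $q=\max f^TQg$ over vectors with entries in $[-1,1]$. A number in $[q,2q]$ can be computed in polynomial time by semidefinite programming.

*Proof of the theorem.* For $B=1,\dots,n$, apply Lemma A.2 with $T=F_1$ and $a$ the identity. Call the result $\phi_B$, and define $\tau_B>0$ by
$$
\tau_B^2=\frac2{n_0}\big\{(r\lceil n/B\rceil+B+l)\log2+\log(1/\alpha)\big\}.
$$
Reject if $V(\phi_B,S)>\tau_B$ for some $B$ and some set $S$ of $r$ days.

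The maximum in (2.1) is attained at sign-valued functions, of which there are $2^{r\lceil n/B\rceil}$ choices. By Lemma A.3(a) and Hoeffding's inequality, each pair $(B,S)$ causes a false rejection with probability at most $\alpha2^{-B-l}$. The level is therefore at most $\alpha$.

Under an alternative of order at most $r$, take $S$ and $\theta$ from Lemma A.3(b). Fix $B$ so large that $\limsup_N\tau_B<\theta/2$. Lemmas A.1(c) and A.2 give $\Delta(\phi_B)=o_P(1)$, so $V(\phi_B,S)>2\tau_B$ with probability tending to one. Taking $r=l$ and enumerating the functions proves the first assertion.

For $r=2$, Fact G supplies $U\in[V,2V]$. Reject when some $U$ exceeds $2\tau_B$. The same level and power bounds apply. ∎

### A.2. Proof of Theorem 3.1

Put $L=\lfloor N^{2/r}/\log N\rfloor$. The test may accept at the finitely many sample sizes for which $L<1$.

**Lemma A.4.** *There is a randomized polynomial-time rule that constructs from $F_1,\dots,F_m$ a map $\phi$ with at most $L$ blocks, such that $\Delta(\phi)=o_P(1)$ under the conditions of Theorem 3.1.*

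*Proof.* Discarding fewer than half of the forests, assume that $m=2^{j_0}$. Give the nodes independent uniform marks $\omega_v\in[0,1]$. Let $K=4\log n$ and $S_k=\{v:\omega_v\le K/k\}$, so that $S_1$ contains every node.

Let $\mathcal E$ be the event that $|S_m|\le2Kn/m$ and that, for every $k\in\{1,2,4,\dots,m\}$, every node has a $G_k$-neighbour in $S_{2k}$. By Lemma A.1(a), a given node and a given $k$ violate the second requirement with probability at most $e^{-K/2}=n^{-2}$. A union bound, and Chebyshev's inequality for $|S_m|$, give $\mathbf P(\mathcal E)\to1$. If $\mathcal E$ fails, use a single block.

Let $a(v)$ be the $G_m$-neighbour of $v$ with the smallest mark. On $\mathcal E$ it belongs to $S_m$. Given the observations, it is uniform among at least $m$ neighbours, so
$$
\mathbf E\sum_v\rho\{v,a(v)\}\le\frac2m\mathbf E\lambda(G_m)=o(n). \tag{A.1}
$$

We next join the nodes of $S_m$ by a short tree. Let $H$ be the union, over $k\in\{1,2,4,\dots,m\}$, of the edges of $G_k$ with both ends in $S_k$. It contains $F_1$ and is therefore connected. On $\mathcal E$, every node reaches $S_m$ in at most $j_0$ steps of $H$, by passing through $S_2,S_4,\dots$.

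Assign to each node a member of $S_m$ within $j_0$ steps, with members assigned to themselves. Adjacent nodes are assigned members within $2j_0+1$ steps of each other. Thus $S_m$ is connected when pairs within $2j_0+1$ steps are joined. Choose a spanning tree of this auxiliary graph, replace its edges by paths in $H$, and remove cycles. This gives a tree $T\subset H$ that contains $S_m$ and has at most
$$
t=(2j_0+1)\,2Kn/m
$$
edges.

Suppose that $d<\infty$. By Lemma A.1(b), $G_k$ has at most $2Ak^2\delta^{-d}$ edges longer than $\delta\le1$. Each has both ends in $S_k$ with probability at most $(K/k)^2$. The expected number of edges of $H$ longer than $\delta$ is therefore at most $2AK^2(j_0+1)\delta^{-d}$. With $\delta_0=(m/n)^{1/d}$,
$$
\mathbf E\{\lambda(T)1_{\mathcal E}\}\le t\delta_0+2AK^2(j_0+1)\int_{\delta_0}^1\delta^{-d}\,\mathrm d\delta
=O\{(n/m)^{1-1/d}\log^3n\}.
$$
For $d=\infty$ the same bound follows from $\lambda(T)\le t$.

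The condition on $m$ and the inequality $1-1/d\ge1/2$ give
$$
(n/m)^{1-1/d}=O\{N^{2/r}(\log N)^{-9/2}\}.
$$
Hence $\mathbf E\{\lambda(T)1_{\mathcal E}\}=o(L)$. Apply Lemma A.2 with $B=\lceil n/L\rceil\le2n/L$, and use (A.1). ∎

**Lemma A.5.** *From any array of block indices and any signs $\zeta_k$, one can compute in polynomial time an upper bound $U$ on the maximum in (2.1). For independent fair signs, $\mathbf EU\to0$ uniformly over fixed arrays.*

*Proof.* First consider a bilinear sum $n_0^{-1}\sum_{k\in I}\zeta_kf(p_k)g(q_k)$, where $I\subset[n_0]$ and each of $p_k,q_k$ takes at most $P$ values. Its maximum is a maximum of at most $2^{2P}$ sub-Gaussian variables with variance proxy $1/n_0$. Fact G therefore gives an efficient upper bound with expectation at most
$$
4\sqrt{P/n_0}. \tag{A.2}
$$
For even $r$, group the days into two halves and use $P=L^{r/2}=o(N)$.

For odd $r\ge3$, put $M=L^{(r-1)/2}$ and write the $k$th row of the array as $(a_k,b_k,c_k)\in[L]\times[M]\times[M]$. It suffices to bound
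$$
\frac1{n_0}\sum_k\zeta_kf(a_k)g(b_k)h(c_k)
$$
over functions with values in $[-1,1]$.

Let $D=\sqrt{\log N}$. Let $I_1$ contain the $k$ for which the value $(a_k,b_k)$ occurs more than $D$ times. Let $I_2$ contain the remaining $k$ for which $(a_k,c_k)$ occurs more than $D$ times. On each of these sets the frequent pair takes at most $n_0/D$ values and can be treated as a single index. By (A.2), each contribution has an efficient upper bound with expectation at most $4(1/D+M/n_0)^{1/2}=o(1)$.

Divide the remaining indices into classes $\Gamma$ that have a common value of $a_k$ and at most $B=\lceil n_0/L\rceil$ members. At most $2L$ classes are needed. Define $M^2\times M^2$ matrices
$$
Q_\Gamma=\sum_{k,k'\in\Gamma,\ k\ne k'}\zeta_k\zeta_{k'}E_{(b_k,b_{k'}),(c_k,c_{k'})},\qquad Q=\sum_\Gamma Q_\Gamma,
$$
where the $E$'s are matrix units. There are at most $n_0B$ terms in all. By Cauchy–Schwarz, the square of the unnormalized sum over the remaining indices is at most
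$$
2L\{n_0+(g\otimes g)^TQ(h\otimes h)\}. \tag{A.3}
$$

Put $\tau=n_0B/M^2$. Let $R$ be diagonal, with each entry equal to $\tau$ plus the number of terms in the corresponding row of $Q$. Define $R'$ in the same way for columns. Both traces are at most $2n_0B$. With $\tilde Q=R^{-1/2}Q(R')^{-1/2}$, the bilinear form in (A.3) is at most $2n_0B\|\tilde Q\|$. The normalized contribution is thus at most
$$
\{2L/n_0+4(LB/n_0)\|\tilde Q\|\}^{1/2}. \tag{A.4}
$$
This can be approximated from above to within $1/N$ in polynomial time, and $LB\le2n_0$ for large $N$.

It remains to bound $\mathbf E\|\tilde Q\|$. The matrices $\tilde Q_\Gamma=R^{-1/2}Q_\Gamma(R')^{-1/2}$ are independent and have mean zero. Each row and each column of $Q_\Gamma$ contains at most $D^2$ terms, so $\|\tilde Q_\Gamma\|\le v:=D^2/\tau$. For any vector $x$, Cauchy–Schwarz within each column gives
$$
\sum_\Gamma|Q_\Gamma^Tx|^2\le D^2x^TRx.
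$$
Consequently $\sum_\Gamma\tilde Q_\Gamma\tilde Q_\Gamma^T\preceq vI$. By symmetry, $\sum_\Gamma\tilde Q_\Gamma^T\tilde Q_\Gamma\preceq vI$.

The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1), applied to independent centred summands whose norms and matrix variance are bounded by $v$, gives
$$
\mathbf E\|\tilde Q\|\le\sqrt{2v\log(2M^2)}+\tfrac13v\log(2M^2).
$$
Since $\tau\ge n_0^2/L^r$, we have $v=O\{(\log N)^{1-r}\}$. As $r\ge3$, the expectation of (A.4) tends to zero. Let $U$ be the sum of the three bounds. ∎

*Proof of the theorem.* Construct $\phi$ by Lemma A.4. For each set $S$ of $r$ days, compute $U$ from the array $\{\phi(u_k,t_s)\}$ and the signs $\zeta$. Keeping the array fixed, recompute it with $\lceil2^l/\alpha\rceil$ independent vectors of fair signs. Reject if, for some $S$, the original value strictly exceeds all the recomputed values.

Under $H_0$ these values are exchangeable by Lemma A.3(a), so the level is at most $\alpha$. Under an alternative of order at most $r$, Lemmas A.3(b) and A.4 give $U\ge\theta-o_P(1)$ for some $S$. The recomputed values are $o_P(1)$ by Lemma A.5. The power therefore tends to one. ∎

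### A.3. Proof of Theorem 3.2

We first show that reflections leave the graph unchanged. We then simulate the testing problem from XOR samples and deduce the three assertions.

**Lemma A.6.** *Suppose that the nodes are distinct points of $\mathbb R^d$. A node has at most $4m+1$ neighbours in $G_m$ on any given line.*

*Proof.* Fix a node $v$ and a line, and let $o$ be the projection of $v$ on the line. List the nodes on either open half-line from $o$ as $p_1,p_2,\dots$, in order of distance from $o$. We prove by induction on $k$, simultaneously for all nodes and lines, that $\{v,p_t\}\in F_k$ implies $t\le2k$.

Suppose that $t\ge2k+1$. The three pairs
$$
\{v,p_{t-1}\},\qquad\{p_{t-1},p_1\},\qquad\{p_1,p_t\}
$$
are strictly shorter than $\{v,p_t\}$. Their indices are $t-1$, $t-2$ and $t-1$, where the last two are counted from $p_1$. All exceed $2(k-1)$, so none of the pairs is in $G_{k-1}$. For $k=1$ this holds because $G_0$ is empty. Hence $\{v,p_t\}$ is the strictly longest edge of a cycle of unused pairs and is not in $F_k$.

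There are thus at most $2m$ neighbours on each half-line and at most one at $o$. ∎

Let $J$ be the largest integer with
$$
2^JL_J/s_J\le N/(m\log^2N), \tag{A.5}
$$
and from now on write $L=L_J$. The left side equals $(2\kappa)^JA_J^d/s_0=A_J^{d+o(1)}$, and $A_{J+1}=A_J^{1+o(1)}$. Hence $L=(N/m)^{1-1/d+o(1)}$, which is at least $N^{2/r+\varepsilon/3}$ for large $N$. In particular, for some $\varepsilon'>0$ and all large $N$,
$$
N\le L^{r/2-\varepsilon'}. \tag{A.6}
$$

Number the cubes of level $J$ by $[L]$. For $\sigma\in\{-1,1\}^L$, let $R_\sigma(x,z)=(\sigma_ix,z)$ if $z$ lies in cube $i$, and let $R_\sigma$ fix all other points. This map preserves $\mu$. It also preserves $\nu$, because it fixes every spoke and either fixes or reflects every rung.

**Lemma A.7.** *Let $W$ consist of $N$ independent vectors with law $P_0$. With probability tending to one, $W$ and $R_\sigma W$ have the same forests $F_1,\dots,F_m$, with the same edge lengths, for all $\sigma$.*

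*Proof.* The nodes are almost surely distinct. Let $h=s_J\sqrt{d-1}$. Cut every segment of level at most $J$ into $\lceil2/h\rceil\le3/s_J$ equal closed pieces, each of length at most $h$. By (A.5), there are at most $6N$ pieces, and each has $\nu$-mass at least
$$
2^{-J}s_J/(6L_J)\ge m\log^2N/(6N).
$$
The number of first-day observations in a piece is binomial with mean at least $(m\log^2N)/8$. By Chernoff's inequality and a union bound, with probability tending to one every piece contains at least $8m+5$ nodes. Assume that this holds.

Every node lies within $h$ of a piece. Indeed, a point drawn from $\mu$, or from a rung of level above $J$, lies within $h$ of the rung of its level-$J$ cube. A spoke of level above $J$ lies within $h$ of the spoke of that cube.

Take two nodes within $h$ of the same piece. By Lemma A.6, the piece contains a third node adjacent to neither of them in $G_m$. It is within $2h$ of both. If two pieces intersect, the nodes of each are within $h$ of the other, and the union of all pieces is connected. It follows that

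> the pairs of length at most $2h$ that are not in $G_m$ form a connected graph on all nodes. $\qquad(*)$

Now consider which distances $R_\sigma$ can change. A distance is unchanged if one endpoint has $x=0$. It is also unchanged if the two $z$-coordinates lie in the same level-$J$ cube, or if neither lies in such a cube.

In the remaining case, one coordinate $z$ lies in a level-$J$ cube. The other, $z'$, lies in a different level-$J$ cube or is the centre of a cube of level $j<J$. Such a centre is a corner of cells of level $j+1$, so it is not interior to any cell of level $J$. Either way, $z'$ is outside the interior of the level-$J$ cell containing $z$, and
$$
|z-z'|\ge(\kappa-1)s_J/2>2h.
$$
The pair is then longer than $2h$ both before and after the reflection.

Thus $W$ and $R_\sigma W$ have the same pairs of length at most $2h$, with the same lengths. By $(*)$ and induction on $k\le m$, in both configurations $F_k$ is the minimum spanning tree of those pairs that are not in $G_{k-1}$. ∎

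**The simulation.** Include each individual in a set $C$ independently with probability $1/4$. For $u\notin C$, draw $W_u$ from $\nu^{\otimes l}$. For each $u\in C$, take an XOR sample $(i_{u1},\dots,i_{ur},b_u)$ on $L$ variables and proceed as follows.

1. Draw independent fair signs $x_{u1},\dots,x_{ul}$.
2. Draw the $z_{ut}$ independently from $\pi$, conditioned to lie in cube $i_{ut}$ when $t\le r$.
3. Set $W_{ut}=(x_{ut},z_{ut})$ and $y_u=b_ux_{u1}\cdots x_{ur}$.

In both XOR models $W$ has law $P_0^{\otimes N}$.

Write $c=|C|$. If $c\le N/2$, complete the labels by ordering the individuals outside $C$ at random. Give the first $c$ the labels $-y_u$, $u\in C$. Give the label $1$ to the first half of the rest and $-1$ to the second half. Given $y_C$, this is a uniform completion to a balanced vector. Given the ordering, $y$ is an affine function of $y_C$.

If $y$ is uniform among balanced vectors, the density of $y_C$ relative to independent fair signs is
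$$
w=2^{c}\binom{N-c}{(N-c-\Sigma)/2}\Big/\binom N{N/2},\qquad\Sigma=\sum_{u\in C}y_u. \tag{A.7}
$$
This is nonincreasing in $|\Sigma|$. The bounds $\binom kj\le2^k/\sqrt k$ and $\binom N{N/2}\ge2^N/\sqrt{2N}$ give $w\le2$. On the event $c>N/2$, whose probability tends to zero, set $w=0$.

Let $\mathbf G(W)$ denote the forests with their edge lengths. Let $\psi\in[0,1]$ be the rejection probability of a test based on $\mathbf G$ and $y$. We claim that, uniformly in $\psi$,
$$
\begin{aligned}
\mathbf E_{P_0,P_0}\psi&=\mathbf E_{\rm null}\{w\,\psi(\mathbf G(W),y)\}+o(1),\\
\mathbf E_{P_1,P_2}\psi&=\mathbf E_{\rm planted}\{w\,\psi(\mathbf G(W),y)\}+o(1).
\end{aligned}\tag{A.8}
$$

In the null model, given $C$, the vector $y_C$ is uniform and independent of $W$. Weighting by $w$ gives exactly the law of the testing problem under $(P_0,P_0)$, restricted to $c\le N/2$. This proves the first identity.

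In the planted model, condition on $\sigma$ and $C$. For $u\in C$, the vector $R_\sigma W_u$ has law $\mu^{\otimes l}$. If $x'_{ut}$ denotes its first coordinate on day $t$, then
$$
y_u=\xi_u\,x'_{u1}\cdots x'_{ur}.
$$
Thus $y_u$ is fair, and given $y_u$ the vector $R_\sigma W_u$ has law $(1+\beta y_ux_1\cdots x_r)\mu^{\otimes l}$. These pairs are independent over $u\in C$. For $u\notin C$, the vectors $R_\sigma W_u$ are independent with law $\nu^{\otimes l}$. After weighting by $w$, the pair $(R_\sigma W,y)$ therefore has the law of the testing problem under $(P_1,P_2)$, restricted to $c\le N/2$. By Lemma A.7 and $w\le2$, replacing $\mathbf G(R_\sigma W)$ by $\mathbf G(W)$ costs $o(1)$. This proves (A.8).

**Limited independence.** Call a nonempty set $I\subset C$ *even* if every element of $[L]$ occurs an even number of times among the indices $i_{ut}$ with $u\in I$ and $t\le r$. In an even set of size $s$, the $rs$ positions can be matched in pairs carrying equal indices. The expected number of even sets of size $s$ is therefore at most
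$$
N^s(rs)^{rs/2}L^{-rs/2}.
$$
For fixed $s$ this tends to zero by (A.6).

Condition on $C$, the indices, $W$ and all auxiliary randomness. These are independent of $\sigma$ and the $\xi_u$. If a nonempty $I$ is not even, then $\prod_{u\in I}b_u$ has conditional mean zero in the planted model. Hence, for every fixed $D$, with probability tending to one over the conditioning variables, any $D$ coordinates of $y_C$ are conditionally independent fair signs. In the null model all its coordinates are.

*Proof of part 1.* We use the theorem of Diakonikolas, Kane and Nelson (2010) in its form for intersections. For every $k$ and $\eta>0$ there is $D$ with the following property, in any number of variables. The probability of an intersection of $k$ quadratic threshold events differs by at most $\eta$ between independent fair signs and $D$-wise independent fair signs.

Condition as above, including on the randomness of the test, and suppose that $c\le N/2$. Since $y$ is affine in $y_C$, the rejection region is a disjoint union of boundedly many intersections of boundedly many quadratic threshold events in $y_C$. Also
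$$
w=\int_0^21\{w>t\}\,\mathrm dt,
$$
and each event $\{w>t\}$ has the form $\{\Sigma^2<c_t\}$, which is one more quadratic threshold event. The cited theorem and limited independence show that the two right sides of (A.8) differ by $o(1)$. ∎

*Proof of part 2.* Let $Z$ have degree at most $k$. Condition as above, with $c\le N/2$, and let $\mathbf E'$ average over uniform $y_C$. Put $\mathcal A=\{|\Sigma|\le2\cdot3^k\sqrt N\}$. Chebyshev's inequality bounds the probability of its complement by $1/(4\cdot9^k)$.

Bonami's inequality (O'Donnell, 2014, Chapter 9) states that $(\mathbf E'Z^4)^{1/2}\le3^k\mathbf E'Z^2$. By Cauchy–Schwarz, $\mathbf E'(Z^21_{\mathcal A^c})\le\mathbf E'Z^2/2$. The de Moivre–Laplace local limit theorem, applied to (A.7), gives $w\ge c_k$ on $\mathcal A$ for all large $N$, where $c_k>0$ depends only on $k$. Therefore
$$
\mathbf E'Z^2\le(2/c_k)\,\mathbf E'(wZ^2).
$$

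Moreover, $\mathbf E_{\rm null}(wZ^2)\le1$, because weighting by $w$ gives the permutation distribution of $y$. When there is no even set of size at most $2k$, the conditional mean of $Z^2$ is the same in both models. Apply (A.8) to $1\{|Z|>t\}$ and use Markov's inequality and $w\le2$. This gives
$$
\mathbf P_{P_1,P_2}(|Z|>t)\le\frac4{c_kt^2}+o(1).\qquad∎
$$

*Proof of part 3.* We first check that the simulation can be carried out with finite precision. Points can be sampled to accuracy $2^{-N}$ in polynomial time, with exponentially small failure probability. The forests and the ranks of their edges depend only on comparisons of squared distances.

Given two distinct pairs of nodes, choose a node that belongs to only one of them, and condition on $C$ and all other nodes. If the node has law $\nu$, condition also on its segment. If it has law $\mu$, condition on all its coordinates except the first coordinate of $z$, noting that $\pi$ is a product measure. Up to sign, the difference of the two squared distances is now a monic quadratic in arclength or in the remaining coordinate. It is $O(2^{-N})$ in absolute value only on at most two intervals of length $O(2^{-N/2})$.

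The lengths of all segments are bounded below. Since $s_j=A_j^{-1-o(1)}$ and $A_{j+1}=A_j^{1+o(1)}$, a coordinate of $\pi$ gives mass at most $\delta^{1-o(1)}$ to an interval of length $\delta\to0$. Each comparison is therefore wrong with probability $2^{-\Omega(N)}$. A union bound over the $O(N^4)$ comparisons shows that the simulation produces the correct forests and ranks with probability tending to one.

Now suppose that, for a polynomial-time graph test, the two rejection probabilities differ by at least $\eta>0$ for infinitely many $N$. These give infinitely many values of $L$. For each such $L$, fix one corresponding pair $(N,m)$. Consider the circuit that runs the simulation and then the test, and accepts with probability $w/2$ when the test rejects. Otherwise it does not accept.

By (A.6), this circuit has size polynomial in $L$ and uses at most $L^{r/2-\varepsilon'}$ samples. By (A.8), its acceptance probabilities in the two XOR models differ by at least $\eta/2-o(1)$. Some fixed choice of its random bits does at least as well. This contradicts Assumption XOR$(r,\beta)$. ∎
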